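\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath, amsthm, amssymb, bm}
\usepackage{cite}
\usepackage{hyperref}

\renewcommand{\P}[1]{\operatorname{P}\left\{#1\right\}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Tr}{\operatorname{trace}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\er}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\xx}{\bm{x}}
\newcommand{\ww}{\bm{w}}
\newcommand{\yy}{\bm{y}}
\newcommand{\yh}{\hat{\bm{y}}}
\newcommand{\hh}{\bm{h}}
\newcommand{\mm}{\bm{m}}
\newcommand{\bb}{\bm{b}}
\newcommand{\cc}{\bm{c}}
\newcommand{\gv}{\bm{g}}
\newcommand{\Bmat}{\bm{B}}
\newcommand{\Cmat}{\bm{C}}
\newcommand{\F}{\bm{F}}
\newcommand{\G}{\bm{G}}
\newcommand{\I}{\bm{I}}
\newcommand{\W}{\bm{W}}
\newcommand{\X}{\bm{X}}
\newcommand{\Z}{\bm{Z}}
\newcommand{\Sig}{\bm{\Sigma}}
\newcommand{\cA}{\mathcal{A}}
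\newcommand{\cD}{\mathcal{D}}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\begin{document}

\title{Convex Blind Deconvolution without a Dual Certificate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two signals of length $L$ are to be recovered from their circular convolution. One belongs to a fixed subspace of dimension $K$, and the other to a Gaussian random subspace of dimension $N$. Ahmed, Recht, and Romberg proved that nuclear norm minimization succeeds when $L\gtrsim\max(\mu_{\max}^2K,\mu_h^2N)\log^3L$, where $\mu_{\max}$ and $\mu_h$ measure coherence in frequency.

We give a short proof of this theorem. We assign a deterministic weight to each frequency and show that the weighted $\ell_1$ norm of the measurements is positive in every descent direction of the nuclear norm. The proof reduces to bounding the expected norm of one Gaussian matrix and the expected maximum of $L$ Gaussian variables. It uses no dual certificate, golfing scheme, or matrix Bernstein inequality.

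The argument also gives a stronger result. It needs only $L\gtrsim\mu_{\max}^2K\log L+\mu_h^2N$, and the fixed subspace does not have to consist of time-limited signals.
\end{abstract}

\section{Introduction}

Blind deconvolution is the task of finding two signals $\ww,\xx\in\R^L$ when only their circular convolution
\[
	\yy=\ww\ast\xx,\qquad y[\ell]=\sum_{k}w[k]\,x[\ell-k],
\]
is available. Ahmed, Recht, and Romberg \cite{ARR} studied it under the subspace model
\[
	\ww=\Bmat\hh,\quad\hh\in\R^K,\qquad\qquad \xx=\Cmat\mm,\quad\mm\in\R^N.
\]
Both matrices are known. The matrix $\Bmat\in\R^{L\times K}$ is deterministic with orthonormal columns, and $\Cmat\in\R^{L\times N}$ has independent $\mathrm{Normal}(0,L^{-1})$ entries. Their main theorem says that a convex program finds $\ww$ and $\xx$, up to scaling, once $L$ exceeds $K+N$ by logarithmic and coherence factors. In this paper we prove that theorem by showing directly that no descent direction of the objective lies in the null space of the measurements.

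\subsection{Notations}

Matrices and vectors are set in bold, and $^*$ is the conjugate transpose. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm. The indices $\ell$ and $k$ run over the integers modulo $L$, and logarithms are natural. A {\em standard Gaussian} matrix has independent real $\mathrm{Normal}(0,1)$ entries.

\subsection{Matrix observations}
\label{sec:obs}

Let $\F$ be the unitary discrete Fourier matrix of size $L$, and let $\W=\sqrt{L}\,\Cmat$, which is standard Gaussian. Denote the rows of $\F\Bmat$ by $\bb_\ell^*$ and the rows of $\F\W$ by $\cc_\ell^{\mathsf T}$. Since $\Bmat$ has orthonormal columns,
\begin{equation}
	\label{eq:iso}
	\sum_\ell\bb_\ell\bb_\ell^*=\I.
\end{equation}
By the convolution theorem, $\yh=\F\yy$ has entries $(\bb_\ell^*\hh)(\mm^*\cc_\ell)$. Thus
\[
	\yh=\cA(\X_0),\qquad\text{where}\quad\X_0=\hh\mm^*\quad\text{and}\quad\cA(\X)_\ell=\bb_\ell^*\X\cc_\ell.
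\]

Because $\Bmat$ and $\W$ are real, $\bb_{-\ell}=\overline{\bb_\ell}$ and $\cc_{-\ell}=\overline{\cc_\ell}$. Expanding the columns of $\W$ in the orthonormal basis of sines and cosines shows that the $\cc_\ell$ belonging to different pairs $\{\ell,-\ell\}$ are independent. If $\ell=-\ell$, then $\bb_\ell$ is real and $\cc_\ell\sim\mathrm{Normal}(0,\I)$. Otherwise, the real and imaginary parts of $\cc_\ell$ are independent $\mathrm{Normal}(0,\I/2)$ vectors.

\subsection{Convex relaxation}

The program proposed in \cite{ARR} is\footnote{Allowing complex $\X$ does not affect uniqueness. If $\X$ is feasible and $\|\X\|_*\leq\|\X_0\|_*$, then by conjugate symmetry the same holds for $\overline{\X}$, and hence for $\Re\X$. Uniqueness among real matrices gives $\Re\X=\X_0$, and then $\|\X\|_F\leq\|\X\|_*\leq\|\X_0\|_*=\|\X_0\|_F$ gives $\Im\X=\bm 0$.}
\begin{equation}
	\label{eq:nn}
	\min_{\X\in\R^{K\times N}}~\|\X\|_*\quad\text{subject to}\quad\cA(\X)=\yh.
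\end{equation}
When its only solution is $\X_0$, factoring that solution returns $\hh$ and $\mm$, and so $\ww$ and $\xx$, up to a scalar. If $\X_0=\bm 0$, it is trivially the only solution, so we take $\hh$ and $\mm$ to be nonzero.

\subsection{Main results}

We use the two coherence parameters of \cite{ARR},
\[
	\mu_{\max}^2=\frac{L}{K}\max_\ell\|\bb_\ell\|_2^2,
	\qquad\qquad
	\mu_h^2=L\max_\ell\frac{|\bb_\ell^*\hh|^2}{\|\hh\|_2^2}.
\]
By \eqref{eq:iso}, both are at least $1$. We have not tried to optimize the constants below.

\begin{thm}
	\label{th:main}
	Fix $\Bmat\in\R^{L\times K}$ with orthonormal columns and nonzero vectors $\hh\in\R^K$ and $\mm\in\R^N$. Let $\Cmat$ have independent $\mathrm{Normal}(0,L^{-1})$ entries. If
	\begin{equation}
		\label{eq:Lbound}
		L~\geq~72^2\left(\mu_{\max}^2K\log(2L)+\mu_h^2N\right),
	\end{equation}
	then, with probability at least $1-\exp\left(-L/(64\mu_{\max}^2K)\right)$, the only solution of \eqref{eq:nn} is $\X_0=\hh\mm^*$.
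\end{thm}

The main theorem of \cite{ARR} follows at once.

\begin{cor}
	\label{cor:ARR}
	In the same model, let $\alpha\geq1$ and $L\geq2$, and set $C_\alpha=8\cdot72^2\alpha$. If
	\[
		M:=\max\left(\mu_{\max}^2K,~\mu_h^2N\right)~\leq~\frac{L}{C_\alpha\log^3L},
	\]
	then $\X_0$ is the only solution of \eqref{eq:nn} with probability at least $1-L^{-\alpha}$.
\end{cor}
\begin{proof}
	For $L\geq2$ we have $8\log^3L\geq1+\log(2L)$, so $L\geq72^2\alpha M(1+\log(2L))$. This implies both \eqref{eq:Lbound} and $L/(64\mu_{\max}^2K)\geq\alpha\log L$.
\end{proof}

Theorem~1 of \cite{ARR}, in its corrected version, has the same condition on $M$ with a constant of order $\alpha$, and has failure probability $O(L^{-\alpha+1})$. It also requires $\Bmat$ to vanish below its first $Q$ rows, for a suitable divisor $Q$ of $L$. That requirement is not needed here.

The estimate behind Theorem~\ref{th:main} also controls the effect of noise.

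\begin{thm}
	\label{th:stability}
	Under the assumptions of Theorem~\ref{th:main}, and with the same probability, the following holds for all $\delta\geq0$ and all $\yh\in\C^L$ with $\|\yh-\cA(\X_0)\|_2\leq\delta$. Every minimizer $\tilde\X$ of the nuclear norm over $\{\X\in\R^{K\times N}:\|\yh-\cA(\X)\|_2\leq\delta\}$ satisfies
	\[
		\|\tilde\X-\X_0\|_F~\leq~\min\left(64\mu_{\max}\sqrt{K}\,\delta,~12\sqrt{\|\X_0\|_F\,\delta}\right).
	\]
\end{thm}

This by-product differs from the stability bound in \cite[Theorem~2]{ARR}, which involves the spectrum of $\cA\cA^*$ and which we do not reprove.

\subsection{Relationship to earlier proofs}

The proof in \cite{ARR} builds an approximate dual certificate with Gross's golfing scheme \cite{Gross}. The frequencies are split into batches. For each batch, matrix Bernstein inequalities give a near-isometry on the tangent space at $\X_0$, a bound on the coherence of the residual, and an operator norm bound for the update. Ling and Strohmer \cite{LS} and Jung, Krahmer, and St\"oger \cite{JKS} extended this scheme to blind demixing with complex Gaussian codes. They allow general $\Bmat$, at the cost of an extra coherence parameter that depends on the batches. Chen, Fan, Wang, and Yan \cite{CFWY} analyze a penalized version of \eqref{eq:nn} through the iterates of a nonconvex method, for partial Fourier $\F\Bmat$ and with a factor of $\log^9L$.

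The closest work in method is that of Krahmer and St\"oger \cite{KS}, who study descent directions without a certificate, using Mendelson's small ball method. Their error bound does not tend to zero with the noise, so it does not give exact recovery. They also identify the obstacle: $\|\cA(\Z)\|_2/\|\Z\|_F$ can be as small as $O(\sqrt{L/(KN)})$ for a descent direction $\Z$.

We avoid this obstacle by replacing the Frobenius norm with a norm adapted to $\Bmat$ and $\hh$. The choice of this norm, in Section~\ref{sec:weights}, is the new step. Once it is made, the rest is a routine application of textbook Gaussian inequalities.

\subsection{Other related work}

The general techniques we use are known. The descent cone criterion for recovery is developed in \cite{CRPW}. Lower bounds on the $\ell_1$ norm of rank-one measurements appear in phase retrieval \cite{CSV} and in low-rank recovery \cite{CZ,CCG}. We pass from an $\ell_1$ deviation to a maximum of $L$ scalar variables by contraction and a reproducing identity. This pattern comes from Talagrand's embedding theorem for subspaces of $L_1$ \cite{Talagrand} and its elementary treatment by Cohen and Peng \cite{CP}. Our weights play the role that Lewis weights \cite{Lewis} play there, although ours must also dominate $|\bb_\ell^*\hh|$. We obtain them by summing the iterates of a positive operator, a device familiar from Rubio de Francia's work on weighted inequalities \cite{RdF}.

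A square-root error bound like the one in Theorem~\ref{th:stability} was proved by Kostin, Krahmer, and St\"oger \cite{KKS}, with additional logarithmic factors and by means of a golfing certificate. Methods that work with $\hh$ and $\mm$ directly also have guarantees. See \cite{LLSW}, and the recent paper \cite{PE}, whose sample size has a single logarithm. Those two results do not concern the program \eqref{eq:nn}.

\section{Proof of main theorems}

We first construct the weights and then deduce both theorems from a single probabilistic estimate, Lemma~\ref{lm:lower}. That lemma is stated in Section~\ref{sec:key} and proved in Section~\ref{sec:keyproofs}. From now on we rescale so that $\|\hh\|_2=\|\mm\|_2=1$ and $\X_0=\sigma\hh\mm^*$ with $\sigma>0$, and we set
\[
	\theta=\max_\ell\|\bb_\ell\|_2^2=\frac{\mu_{\max}^2K}{L}.
\]

\subsection{Construction of the weights}
\label{sec:weights}

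We want positive weights $\omega_\ell=\omega_{-\ell}$ that solve
\begin{equation}
	\label{eq:weights}
	\omega_\ell^2=|\bb_\ell^*\hh|^2+\frac1L+\frac{\bb_\ell^*\Sig\bb_\ell}{2\theta},
	\qquad\text{where}\quad
	\Sig=\sum_k\omega_k^2\,\bb_k\bb_k^*.
\end{equation}
In the unknowns $q_\ell=\omega_\ell^2$, this is the linear system $\bm q=\bm p+\bm S\bm q$ with
\[
	p_\ell=|\bb_\ell^*\hh|^2+\frac1L,\qquad\qquad S_{\ell k}=\frac{|\bb_\ell^*\bb_k|^2}{2\theta}.
\]
The matrix $\bm S$ is symmetric with nonnegative entries, and by \eqref{eq:iso} its row sums are $\|\bb_\ell\|_2^2/(2\theta)\leq1/2$. It therefore has norm at most $1/2$ on both $\ell_1$ and $\ell_\infty$, and $\bm q=\sum_{i\geq0}\bm S^i\bm p$ is a positive solution. Since $\|\bm p\|_1=2$ and $\|\bm p\|_\infty\leq2\mu_h^2/L$,
\begin{equation}
	\label{eq:size}
	\sum_\ell\omega_\ell^2\leq4,\qquad\qquad\max_\ell\omega_\ell^2\leq\frac{4\mu_h^2}{L}.
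\end{equation}
Negating all indices leaves $\bm p$ and $\bm S$ unchanged. Hence $\omega_{-\ell}=\omega_\ell$, and $\Sig$ is a real positive semidefinite matrix.

We measure $K\times N$ matrices in the norm
\[
	\|\Z\|_\omega=\sum_\ell\omega_\ell\,\|\Z^*\bb_\ell\|_2.
\]
For any matrix $\bm R$ with $K$ columns, \eqref{eq:iso} gives $\bm R\Z=\sum_\ell(\bm R\bb_\ell)(\Z^*\bb_\ell)^*$. By the triangle inequality,
\begin{equation}
	\label{eq:reproduce}
	\|\bm R\Z\|_F~\leq~\left(\max_\ell\frac{\|\bm R\bb_\ell\|_2}{\omega_\ell}\right)\|\Z\|_\omega.
\end{equation}
Take $\bm R=\hh^*$, $\I$, and $\Sig^{1/2}$ in turn, and bound $\omega_\ell^2$ from below by the first, second, and third term of \eqref{eq:weights}, respectively. This gives
\begin{equation}
	\label{eq:three}
	\|\Z^*\hh\|_2\leq\|\Z\|_\omega,\qquad
	\|\Z\|_F\leq\mu_{\max}\sqrt K\,\|\Z\|_\omega,\qquad
	\|\Sig^{1/2}\Z\|_F\leq\sqrt{2\theta}\,\|\Z\|_\omega.
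\end{equation}

\subsection{Theorem~\ref{th:main}: Exact recovery}
\label{sec:exact}

Call $\Z\in\R^{K\times N}$ a {\em descent direction} if $\|\X_0+\Z\|_*\leq\|\X_0\|_*$. Let $\bm P=\I-\hh\hh^*$ and $\bm Q=\I-\mm\mm^*$. Every $\X$ satisfies the standard pinching inequality
\[
	\|\X\|_*~\geq~\|\hh\hh^*\X\mm\mm^*+\bm P\X\bm Q\|_*~=~|\hh^*\X\mm|+\|\bm P\X\bm Q\|_*.
\]
Indeed, the matrix in the middle is the average of $\X$ and $(\I-2\hh\hh^*)\X(\I-2\mm\mm^*)$, which have the same nuclear norm, and its two summands have orthogonal row spaces and orthogonal column spaces.

For a descent direction $\Z$, taking $\X=\X_0+\Z$ gives $\sigma\geq\sigma+\hh^*\Z\mm+\|\bm P\Z\bm Q\|_*$. Hence $\|\bm P\Z\bm Q\|_*\leq\|\Z^*\hh\|_2$, and by \eqref{eq:three},
\[
	\|\Z\bm Q\|_*~\leq~\|\hh\hh^*\Z\bm Q\|_*+\|\bm P\Z\bm Q\|_*~\leq~2\|\Z^*\hh\|_2~\leq~2\|\Z\|_\omega.
\]
Every nonzero descent direction is therefore a positive multiple of an element of the deterministic compact set
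\[
	\cD=\left\{\Z\in\R^{K\times N}:~\|\Z\|_\omega=1,~~\|\Z\bm Q\|_*\leq2\right\}.
\]

By Lemma~\ref{lm:lower} below, with probability at least $1-\er^{-1/(64\theta)}$ we have $\sum_\ell\omega_\ell|\cA(\Z)_\ell|\geq1/16$ for all $\Z\in\cD$. By Cauchy--Schwarz and \eqref{eq:size}, this sum is at most $2\|\cA(\Z)\|_2$. On this event, then,
\begin{equation}
	\label{eq:conic}
	\|\Z\|_\omega~\leq~32\,\|\cA(\Z)\|_2\qquad\text{for every descent direction }\Z.
\end{equation}
If $\tilde\X$ solves \eqref{eq:nn}, then $\Z=\tilde\X-\X_0$ is a descent direction with $\cA(\Z)=\bm0$, so $\Z=\bm0$. \qed

\subsection{Theorem~\ref{th:stability}: Stability}

Since $\X_0$ is feasible, $\Z=\tilde\X-\X_0$ is a descent direction with $\|\cA(\Z)\|_2\leq2\delta$. By \eqref{eq:conic}, $\|\Z\|_\omega\leq64\delta$, and the first bound follows from \eqref{eq:three}. For the second (compare \cite[Lemma~3.4]{KKS}), square the inequality $\|\X_0+\Z\|_F\leq\|\X_0+\Z\|_*\leq\sigma$ to get $\|\Z\|_F^2\leq-2\sigma\hh^*\Z\mm\leq2\sigma\|\Z\|_\omega\leq128\sigma\delta$. \qed

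\subsection{Key lemmas}
\label{sec:key}

Only the real parts of the measurements are needed. For real $\Z$, set
\[
	\xi_\ell(\Z)=\omega_\ell\Re(\bb_\ell^*\Z\cc_\ell),
\]
so that $|\xi_\ell(\Z)|\leq\omega_\ell|\cA(\Z)_\ell|$. The first lemma says that the sum of these variables is small on $\cD$. The second deduces that the sum of their absolute values is large.

\begin{lem}[Signed sum]
	\label{lm:width}
	If \eqref{eq:Lbound} holds, then
	\[
		\E\sup_{\Z\in\cD}\sum_\ell\xi_\ell(\Z)~\leq~\frac18.
	\]
\end{lem}

\begin{lem}[Absolute sum]
	\label{lm:lower}
	If \eqref{eq:Lbound} holds, then with probability at least $1-\er^{-1/(64\theta)}$,
	\[
		\inf_{\Z\in\cD}\sum_\ell|\xi_\ell(\Z)|~\geq~\frac1{16}.
	\]
\end{lem}

\section{Concentration inequalities}

We quote three classical facts about Gaussian variables. No other outside result is needed.

\begin{prop}[Gaussian maxima, {\cite[Section~2.5]{BLM}}]
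	\label{prop:max}
	If $\gamma_1,\ldots,\gamma_L$ are centered real Gaussian variables with variances at most $s^2$, not necessarily independent, then $\E\max_\ell|\gamma_\ell|\leq s\sqrt{2\log(2L)}$.
\end{prop}

\begin{prop}[Chevet--Gordon, {\cite[Proposition~10.1]{HMT}}]
	\label{prop:chevet}
	If $\G\in\R^{K\times N}$ has independent $\mathrm{Normal}(0,\Sig)$ columns, then $\E\|\G\|\leq\sqrt{\Tr\Sig}+\sqrt{N\|\Sig\|}$.
\end{prop}

\begin{prop}[Gaussian concentration, {\cite[Theorem~5.6]{BLM}}]
	\label{prop:conc}
	If $\W$ is standard Gaussian and the real function $f$ is $s$-Lipschitz in the Frobenius norm, then $\P{f(\W)>\E f(\W)+t}\leq\er^{-t^2/(2s^2)}$ for all $t>0$.
\end{prop}

\section{Proof of key lemmas}
\label{sec:keyproofs}

\subsection{Proof of Lemma~\ref{lm:width}}

Let $\G=\sum_\ell\omega_\ell\bb_\ell\cc_\ell^*$. The terms $\ell$ and $-\ell$ are conjugate, so $\G$ is real and $\sum_\ell\xi_\ell(\Z)=\Tr(\G^*\Z)$. The $n$th column of $\G$ is a linear function of the $n$th column of $\W$. Since $\F$ is unitary, $\E\big[\,\overline{c_\ell[n]}\,c_k[n]\big]$ equals $1$ if $\ell=k$ and $0$ otherwise. The columns of $\G$ are therefore independent $\mathrm{Normal}(0,\Sig)$ vectors, and $\gv=\G\mm$ is also $\mathrm{Normal}(0,\Sig)$.

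For $\Z\in\cD$, write $\Z=\Z\mm\mm^*+\Z\bm Q$. Using \eqref{eq:reproduce} with $\bm R=\gv^*$ on the first part, and the duality of the operator and nuclear norms on the second, we get
\begin{equation}
	\label{eq:split}
	\Tr(\G^*\Z)~=~\gv^*\Z\mm+\Tr(\G^*\Z\bm Q)~\leq~\max_\ell\frac{|\gv^*\bb_\ell|}{\omega_\ell}+2\|\G\|.
\end{equation}
By \eqref{eq:weights}, $\E|\gv^*\bb_\ell|^2=\bb_\ell^*\Sig\bb_\ell\leq2\theta\omega_\ell^2$. Proposition~\ref{prop:max}, applied to the real and imaginary parts separately, gives
\[
	\E\max_\ell\frac{|\gv^*\bb_\ell|}{\omega_\ell}~\leq~4\sqrt{\theta\log(2L)}.
\]
By \eqref{eq:size} and \eqref{eq:iso}, $\Tr\Sig\leq4\theta$ and $\|\Sig\|\leq4\mu_h^2/L$. Proposition~\ref{prop:chevet} gives
\[
	\E\|\G\|~\leq~2\sqrt\theta+2\sqrt{\mu_h^2N/L}.
\]
Under \eqref{eq:Lbound} we have $\log(2L)\geq1$, so the expectation of the right side of \eqref{eq:split} is at most
\[
	8\sqrt{\theta\log(2L)}+4\sqrt{\mu_h^2N/L}~\leq~9\sqrt{\theta\log(2L)+\mu_h^2N/L}~\leq~\frac9{72}=\frac18,
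\]
by Cauchy--Schwarz and \eqref{eq:Lbound}. \qed

\subsection{Proof of Lemma~\ref{lm:lower}}

Fix $\Z\in\cD$. By the description of the $\cc_\ell$ in Section~\ref{sec:obs}, $\xi_\ell(\Z)$ is a centered Gaussian variable with variance at least $\omega_\ell^2\|\Z^*\bb_\ell\|_2^2/2$. Its mean absolute value is $\sqrt{2/\pi}$ times its standard deviation, so
\[
	\sum_\ell\E|\xi_\ell(\Z)|~\geq~\frac{\|\Z\|_\omega}{\sqrt\pi}~=~\frac1{\sqrt\pi}~>~\frac9{16}.
\]
It remains to show that, with the stated probability,
\[
	\Delta:=\sup_{\Z\in\cD}\sum_\ell\big(\E|\xi_\ell(\Z)|-|\xi_\ell(\Z)|\big)~\leq~\frac12.
\]

We first bound $\E\Delta$. For each of the distinct sets $J=\{\ell,-\ell\}$, let $\zeta_J=\sum_{k\in J}\xi_k$. These are independent centered Gaussian linear functionals of $\Z$. Since $\xi_{-\ell}=\xi_\ell$, we also have $|\zeta_J|=\sum_{k\in J}|\xi_k|$. Symmetrization and contraction (Lemma~\ref{lm:contract} below), followed by Lemma~\ref{lm:width}, give
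\[
	\E\Delta~\leq~2\E\sup_{\Z\in\cD}\sum_\ell\xi_\ell(\Z)~\leq~\frac14.
\]

Now regard $\Delta$ as a function of $\W$. If $\W$ is replaced by $\W'$, with corresponding vectors $\cc_\ell'$, then for each $\Z\in\cD$ the sum $\sum_\ell|\xi_\ell(\Z)|$ changes by at most
\[
	\sum_\ell\omega_\ell\|\Z^*\bb_\ell\|_2\,\|\cc_\ell-\cc_\ell'\|_2
	~\leq~\Big(\sum_\ell\omega_\ell^2\|\Z^*\bb_\ell\|_2^2\Big)^{1/2}\|\F(\W-\W')\|_F
	~=~\|\Sig^{1/2}\Z\|_F\,\|\W-\W'\|_F.
\]
By \eqref{eq:three}, $\Delta$ is therefore $\sqrt{2\theta}$-Lipschitz. Proposition~\ref{prop:conc} with $t=1/4$ gives $\P{\Delta>1/2}\leq\er^{-1/(64\theta)}$. \qed

\section{Supporting lemma}

The last lemma is a special case of the usual symmetrization inequality and the Ledoux--Talagrand contraction principle \cite{LT}. We reproduce the standard proof for completeness.

\begin{lem}
	\label{lm:contract}
	Let $\zeta_1,\ldots,\zeta_n$ be independent centered real Gaussian linear functionals on $\R^{K\times N}$, and let $\cD\subset\R^{K\times N}$ be nonempty and compact. Then
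	\[
		\E\sup_{\Z\in\cD}\sum_j\big(\E|\zeta_j(\Z)|-|\zeta_j(\Z)|\big)~\leq~2\E\sup_{\Z\in\cD}\sum_j\zeta_j(\Z).
	\]
\end{lem}
\begin{proof}
	Let the $\zeta_j'$ be independent copies of the $\zeta_j$, and let the $\epsilon_j$ be independent uniform signs. By Jensen's inequality, the left side is at most
	\[
		\E\sup_{\cD}\sum_j\big(|\zeta_j'|-|\zeta_j|\big)
		~=~\E\sup_{\cD}\sum_j\epsilon_j\big(|\zeta_j'|-|\zeta_j|\big)
		~\leq~2\E\sup_{\cD}\sum_j\epsilon_j|\zeta_j|.
	\]
	For bounded real functions $u$ and $v$ on $\cD$,
	\begin{align*}
		\sup_\cD(u+|v|)+\sup_\cD(u-|v|)
		&~\leq~\sup_{\Z,\Z'\in\cD}\big(u(\Z)+u(\Z')+|v(\Z)-v(\Z')|\big)\\
		&~=~\sup_\cD(u+v)+\sup_\cD(u-v),
	\end{align*}
	where the equality holds because $\Z$ and $\Z'$ may be exchanged. Condition on everything except $\epsilon_j$, and take $v=\zeta_j$ and $u$ equal to the sum of the other terms. The inequality shows that replacing $\epsilon_j|\zeta_j|$ by $\epsilon_j\zeta_j$ does not decrease the expected supremum. Do this for each $j$ in turn. The lemma follows because $(\epsilon_j\zeta_j)_j$ has the same distribution as $(\zeta_j)_j$.
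\end{proof}

\end{document}
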